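# SELECTION OF MULTIDIMENSIONAL INFORMATION WITH RESTRICTED STORAGE CAPACITY: THE COST OF DECIDING ON-LINE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Independent vectors of $\mathbb R^p$, $p\ge2$, with a common known distribution are presented one at a time, and $n$ of them can be stored, irrevocably. The criterion is the expected determinant of the information matrix, or the expectation of a power $q\in(0,1]$ of it. We ask by what factor the sequence must be lengthened for the optimal on-line policy to reach a fraction $1-\varepsilon$ of the off-line optimum. For scalar additive information this factor is at most logarithmic in $1/\varepsilon$. We show that for the determinant, with $p$ and $q$ fixed, its worst-case value over distributions, capacities and lengths is $\varepsilon^{-(p-1)/2}$, up to powers of $\log(1/\varepsilon)$. The lower bound comes from the uniform distribution on the sphere. For that distribution and any fixed $n>(p-1)(p+2)$, we also obtain the exact orders of the on-line and off-line losses: matching the best choice among $N$ items takes a sequence of length of order $N^{2n/(p+2)}$.

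## 1. INTRODUCTION AND PROBLEM STATEMENT

An experimenter is offered $N$ experiments in succession and can afford $n$ of them, with $N\ge n\ge p\ge 2$. Experiment $k$ is described by a vector $X_k\in\mathbb R^p$, typically the gradient of a regression function with respect to its $p$ parameters. It must be accepted or refused before $X_{k+1}$ is seen. A set $S$ of experiments has information matrix $M_S=\sum_{k\in S}X_kX_k^T$ and value $\Phi(M_S)$, where

$$\Phi(M)=(\det M)^q,\qquad 0<q\le1 .$$

The usual choices are $q=1$ and $q=1/p$ (D-efficiency). The $X_k$ are i.i.d. copies of a vector $X$ with known law $\mu$, and $E|X|^{2q}<\infty$.

Let $V_N$ be the largest expected value attained by an on-line policy, and let

$$V_N^*=E\max_{S\subset\{1,\dots,N\},\ |S|=n}\Phi(M_S)$$

be the off-line value. We study

$$\kappa(\varepsilon)=\min\{K\in\mathbb N:\ V_{KN}\ge(1-\varepsilon)V_N^*\ \text{ for all } \mu,\ n,\ N\}.$$

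The capacity $n$ is the same on both sides of the inequality.

Pronzato [15] treats scalar additive information. For a bounded distribution and fixed $n$, he finds that the optimal policy reaches the largest possible value as $N\to\infty$, and he asks how his results extend to the determinant. Asymptotically optimal rules for that criterion were later constructed for fixed $\mu$ and fixed $n/N$, under regularity conditions [16, 17]. Asymptotic comparisons with the off-line value in the additive case can be found in [12].

The quantity $\kappa$ is known as *competition complexity*. For the choice of one i.i.d. scalar it has order $\log\log(1/\varepsilon)$ [5]. The same order holds for repeated blocks of independent scalars, and $O(\log(1/\varepsilon))$ suffices for submodular and XOS auctions [4]. The polynomial lower bounds in [4] use an adversary who controls the order of arrival. We know of no earlier bound for the determinant.

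We prove that, for small $\varepsilon$,

$$\frac{c\,\varepsilon^{-(p-1)/2}}{\log^{p+1}(1/\varepsilon)}\ \le\ \kappa(\varepsilon)\ \le\ C\,\varepsilon^{-(p-1)/2}\log^{3/2}(1/\varepsilon). \tag{1}$$

Section 2 describes the policies. The lower bound is proved in Section 3, together with exact rates on the sphere, and the upper bound in Section 4.

Throughout, $\alpha=(p-1)/2$ and $L=\log(1/\varepsilon)$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $p$ and $q$ unless otherwise stated, and $\varepsilon$ is assumed smaller than such a constant. We assume that no hyperplane through $0$ carries $\mu$, since otherwise all values vanish.

## 2. DECISION POLICIES

The function $\Phi$ is nondecreasing on positive semidefinite matrices. For such a matrix $B$, the adjugate $\operatorname{adj}B$ is positive semidefinite and

$$\det(B+xx^T)=\det B+x^T(\operatorname{adj}B)\,x. \tag{2}$$

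Hence, for $A,B$ positive semidefinite and $a\ge1$,

$$\Phi(A+a\,xx^T)\le a^q\,\Phi(A+xx^T),\qquad \Phi(A+aB)\le a^p\,\Phi(A+B). \tag{3}$$

We also use the Cauchy–Binet formula

$$\det M_S=\sum_{J\subset S,\ |J|=p}\det M_J . \tag{4}$$

Together with Hadamard's inequality, it shows that $V_N^*<\infty$.

### 2.1. Closed-loop optimal decisions

Let $v_t(A,k)$ be the optimal expected final value when the current matrix is $A$, $k$ places are free and $t$ items remain. Then $v_0(A,k)=v_t(A,0)=\Phi(A)$, and

$$v_t(A,k)=E\max\{v_{t-1}(A,k),\ v_{t-1}(A+XX^T,k-1)\}.$$

This is the matrix form of the recurrence in [15]. We have $V_N=v_N(0,n)$, and $v_t(A,k)$ is nondecreasing in $t$ and $k$. Randomization does not increase these values, so we may use it freely.

### 2.2. Exchange by thresholds

For a $\mu$-integrable function $W\ge0$ and $z\ge1$, put

$$H_z(W)=z\max\{E[\varphi(X)W(X)]:\ 0\le\varphi\le1,\ E\varphi(X)=1/z\}.$$

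The maximum is attained by comparing $W$ to a threshold, with randomization in case of equality. The *$z$-threshold rule for $W$* stores the first item that passes this test. Its waiting time is geometric with mean $z$ and is independent of the stored item, on which $W$ has mean $H_z(W)$. This mean is the ratio $\hat x(s)/\hat p(s)$ of [15, Theorem 2].

The quantity $H_z(W)$ is nondecreasing in $z$. Moreover,

$$E\max_{i\le N}W(X_i)\le H_N(W). \tag{5}$$

To see this, let $\varphi(x)$ be the probability that index $1$ is the maximizer given $X_1=x$, ties being broken at random.

Define

$$h_z(u)=H_z\big(|\langle u,\cdot\rangle|^{2q}\big)^{1/(2q)},\qquad \|x\|_z=\max_{u\ne0}\frac{|\langle u,x\rangle|}{h_z(u)} .$$

The function $h_z$ is continuous, even, homogeneous of degree one and positive away from $0$. Thus $\|\cdot\|_z$ is a norm, nonincreasing in $z$. Its unit ball is a variant of the zonoid regions of Koshevoy and Mosler [13].

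Any point of this ball can be replaced, without loss in expectation, by an item obtained after a mean wait of $z$ steps. We replace points one at a time, as in Fedorov's exchange method [10].

**Lemma 1.** *Let $A$ be positive semidefinite, and let $\|y_i\|_{z_i}\le1$ with $1\le z_i\le Z$ for $i=1,\dots,k$. If $t\ge2\sum_i z_i+2ZL$, then*

$$v_t(A,k)\ge(1-\varepsilon)\,\Phi\Big(A+\sum_{i=1}^k y_iy_i^T\Big).$$

*Proof.* First suppose that the sequence is infinite. Once $x_1,\dots,x_{i-1}$ have been stored, set

$$B=A+\sum_{j<i}x_jx_j^T+\sum_{j>i}y_jy_j^T,\qquad G=\operatorname{adj}B .$$

Let $u=Gy_i/(y_i^TGy_i)^{1/2}$, with $u=0$ if the denominator vanishes. By the Cauchy–Schwarz inequality, $x^TGx\ge\langle u,x\rangle^2$ for all $x$, with equality at $x=y_i$. Choose $x_i$ by the $z_i$-threshold rule for $|\langle u,\cdot\rangle|^{2q}$.

The function $\psi(s)=(\det B+s^{1/q})^q$ is increasing. It is convex, being the $\ell_{1/q}$ norm of $((\det B)^q,s)$. Conditionally on the past, (2) and Jensen's inequality give

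$$E\,\Phi(B+x_ix_i^T)\ge\psi\big(h_{z_i}(u)^{2q}\big)\ge\psi\big(|\langle u,y_i\rangle|^{2q}\big)=\Phi(B+y_iy_i^T).$$

The expected final value is therefore at least $\Phi(A+\sum y_iy_i^T)$.

Given the past, the $i$th waiting time $\tau_i$ has a fixed geometric law and is independent of $x_i$, whose law depends only on $x_1,\dots,x_{i-1}$. So the $\tau_i$ are independent of each other and of $(x_1,\dots,x_k)$. For $\theta=1/(2Z)$,

$$Ee^{\theta\tau_i}=\frac1{1-z_i(1-e^{-\theta})}\le\frac1{1-\theta z_i}\le e^{2\theta z_i}.$$

It follows that $\Pr(\sum\tau_i>t)\le e^{-L}=\varepsilon$. By independence, stopping after $t$ items retains at least a fraction $1-\varepsilon$ of the expected value. ∎

The lemma also applies to the additive case $p=q=1$. There, the argument for (5) gives $V_N^*\le n\,h_{N/n}(1)^2$. Taking all $y_i=h_{N/n}(1)$ recovers the familiar fact that a factor $O(L)$ suffices for every $n$.

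## 3. PERFORMANCE CHARACTERISTICS ON THE SPHERE

Let $\mu$ be uniform on the unit sphere. For $p=2$, this is the model $\theta_1\cos\omega+\theta_2\sin\omega$ observed at random phases $\omega$. For $|S|=n$ the matrix $M_S$ has trace $n$, so its value is at most $\Phi_0=(n/p)^{pq}$.

Put $Y_k=X_kX_k^T-I/p$ and $\Delta_S=\sum_{k\in S}Y_k$. These belong to the space of symmetric matrices with zero trace, which has dimension

$$d=(p-1)(p+2)/2 .$$

We equip it with the Frobenius norm $\|\cdot\|$. For $|S|=n$,

$$c\,\|\Delta_S\|^2/n^2\le1-\Phi(M_S)/\Phi_0\le C\,\|\Delta_S\|^2/n^2. \tag{6}$$

Indeed, $D=p\Delta_S/n$ lies in the compact set of symmetric matrices with zero trace and $I+D$ positive semidefinite. On that set $\det(I+D)<1$ unless $D=0$, and $\det(I+D)^q=1-q\|D\|^2/2+O(\|D\|^3)$ near $0$.

For a unit vector $e$, the variable $\xi=1-\langle e,X\rangle^2$ has the law $\mathrm{Beta}(\alpha,1/2)$. Hence

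$$c\,s^\alpha\le\Pr(\xi\le s)\le C\,s^\alpha,\qquad0\le s\le1. \tag{7}$$

### 3.1. Fixed capacity

Additional capacity improves the exponent of the off-line loss. The next theorem shows that it cannot improve the on-line exponent.

**Theorem 1.** *Let $\mu$ be uniform on the sphere.*

*(i) For all $N\ge n\ge p$,*

$$1-V_N/\Phi_0\ge c\,n^{-2}N^{-2/(p-1)} .$$

*(ii) For fixed $n>2d$, with constants that may depend on $n$,*

$$1-V_N/\Phi_0\asymp N^{-2/(p-1)},\qquad 1-V_N^*/\Phi_0\asymp N^{-2n/d}.$$

*Consequently, for such $n$, the least $N'$ with $V_{N'}\ge V_N^*$ satisfies $N'\asymp N^{2n/(p+2)}$.*

*Proof of (i).* By monotonicity, we may assume that the policy stores exactly $n$ items.

Fix a matrix $A$. If two unit vectors $x,x'$ both satisfy $\|A+xx^T-I/p\|\le\delta$, then

$$2(1-\langle x,x'\rangle^2)=\|xx^T-x'x'^T\|^2\le4\delta^2 .$$

By (7), $\Pr(\|A+Y_k\|\le\delta)\le C\delta^{p-1}$, uniformly in $A$.

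Let $A_k$ be the sum of the $Y_i$ stored before time $k$. It is independent of $Y_k$. The final matrix $\Delta_S$ equals $A_k+Y_k$ at the time $k$ of the last acceptance, so

$$\Pr(\|\Delta_S\|\le\delta)\le\sum_{k=1}^N\Pr(\|A_k+Y_k\|\le\delta)\le CN\delta^{p-1}.$$

Choose $\delta$ to make the right side $1/2$, and apply (6). ∎

For the off-line value we use the second-moment method, as in random partition and subset-sum problems [6, 11, 14]. Put $Q_0=1$ and

$$Q_k(\delta)=\sup_A\Pr(\|A+Y_1+\dots+Y_k\|\le\delta),\qquad\pi_n(\delta)=\Pr(\|Y_1+\dots+Y_n\|\le\delta).$$

**Lemma 2.** *(a) Among $nb$ items, there is a set $S$ of size $n$ with $\|\Delta_S\|\le\delta$ with probability at least*

$$\frac{b^n\,\pi_n(\delta)}{\sum_{k=0}^n\binom nk(b-1)^k\,Q_k(\delta)}. \tag{8}$$

*(b) For fixed $n>2d$ and $\delta\le1$, we have $\pi_n(\delta)\ge c\delta^d$ and $Q_k(\delta)\le C\delta^{kd/n}$ for $k\le n$. These constants may depend on $n$.*

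*(c) There is $k_0=k_0(p)$ such that, for $k\ge k_0$, we have $Q_k(\delta)\le C(\delta/\sqrt k)^d$ for all $\delta>0$, and $\pi_k(\delta)\ge c(\delta/\sqrt k)^d$ for $\delta\le\sqrt k$.*

*Proof.* (a) Form $n$ groups of $b$ items. Let $\nu$ count the sets that contain one item from each group and satisfy $\|\Delta_S\|\le\delta$. Then $E\nu=b^n\pi_n$. Two sets that differ in $k$ groups both qualify with probability at most $\pi_nQ_k$, by conditioning on the first set. The inequality $\Pr(\nu>0)\ge(E\nu)^2/E\nu^2$ gives (8).

(b) For $A$ symmetric with zero trace, let $\chi(A)=Ee^{iX^TAX}$. This is the characteristic function of $Y_1$. The extreme eigenvalues of $A$ differ by some $\lambda\ge\|A\|/\sqrt p$.

Write the coordinates of $X$ along the two corresponding eigenvectors as $(r\cos\omega,r\sin\omega)$, and condition on the other coordinates. Then $X^TAX$ is a constant plus $(\lambda r^2/2)\cos2\omega$, with $\omega$ uniform. The Bessel function satisfies $|J_0(s)|\le s^{-1/2}$. Also $Er^{-1}<\infty$, since $r=1$ for $p=2$ and $r^2$ is $\mathrm{Beta}(1,(p-2)/2)$ otherwise. Therefore

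$$|\chi(A)|\le C(1+\|A\|)^{-1/2}. \tag{9}$$

Esseen's concentration inequality [8] states that

$$Q_k(\delta)\le C\delta^d\int_{\|A\|\le1/\delta}|\chi(A)|^k\,dA .$$

For $k=n>2d$ the integral is bounded. For $k<n$, use $|\chi(A)|^k\le C\|A\|^{-kd/n}$. In both cases $Q_k(\delta)\le C\delta^{kd/n}$.

For the lower bound, let $y_j$, $j=1,\dots,n$, have coordinates

$$\sqrt{2/p}\,\cos(2\pi\ell j/n),\quad\sqrt{2/p}\,\sin(2\pi\ell j/n),\qquad\ell=1,\dots,\lfloor p/2\rfloor,$$

with a last coordinate $1/\sqrt p$ when $p$ is odd. These are unit vectors with $\sum y_jy_j^T=(n/p)I$. Since $n>2d\ge2p$, we have $\langle y_j,y_{j+1}\rangle>0$.

On the product of spheres, the map $(x_j)\mapsto\sum(x_jx_j^T-I/p)$ is a submersion at $(y_j)$; compare [7]. Indeed, a symmetric matrix orthogonal to the image of the differential has every $y_j$ as an eigenvector. Consecutive $y_j$ are not orthogonal, so all their eigenvalues agree. The matrix is thus scalar, and it vanishes if its trace is zero. Near $0$, the law of $Y_1+\dots+Y_n$ therefore dominates a positive multiple of Lebesgue measure.

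(c) The $Y_k$ are bounded and centred. By (9), their covariance is nonsingular and $|\chi|^{2d+1}$ is integrable. Under these conditions the density of $k^{-1/2}(Y_1+\dots+Y_k)$ converges uniformly to a nondegenerate normal density [2, Theorem 19.1]. Both bounds follow. ∎

*Proof of Theorem 1(ii).* Constants may now depend on $n$. Let $\Delta_*=\min_{|S|=n}\|\Delta_S\|$. By (6), $1-V_N^*/\Phi_0\asymp E\Delta_*^2$.

Lemma 2(b) gives $\Pr(\Delta_*\le\delta)\le CN^n\delta^d$, so $E\Delta_*^2\ge cN^{-2n/d}$.

Conversely, for $\delta=b^{-n/d}$, Lemma 2(b) shows that (8) is at least some $c_1\in(0,1)$ independent of $b$. For $1\le j\le N/n$, form $j$ disjoint blocks of $nb$ items, with $b=\lfloor N/(nj)\rfloor\ge N/(2nj)$. By independence,

$$\Pr\big(\Delta_*>(2nj/N)^{n/d}\big)\le(1-c_1)^j .$$

Since $\Delta_*\le n$, it follows that

$$E\Delta_*^2\le\sum_{j\ge1}(2nj/N)^{2n/d}(1-c_1)^{j-1}+n^2(1-c_1)^{\lfloor N/n\rfloor}\le CN^{-2n/d}.$$

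It remains to show that the rate in (i) is attained. Let $\ell_b$ be the least expected value obtainable by stopping on one of $b$ independent copies of $\xi$. By (7),

$$\ell_{b+1}=E\min(\xi,\ell_b)\le\ell_b(1-c\,\ell_b^\alpha).$$

Thus $\ell_{b+1}^{-\alpha}\ge\ell_b^{-\alpha}+c\alpha$, and $\ell_b\le Cb^{-1/\alpha}$.

Divide the sequence into $n$ blocks of length $b=\lfloor N/n\rfloor$. In block $i$, replace the vector $y_i$ from the proof of Lemma 2(b) by an item. Define $B$ as in Lemma 1, with $A=0$, and let $e$ be a leading unit eigenvector of $\operatorname{adj}B$. By (2), every unit vector $x$ satisfies

$$\Phi(B+xx^T)\ge\langle e,x\rangle^2\,\Phi(B+y_iy_i^T).$$

Stopping optimally for $1-\langle e,x\rangle^2$ in each block gives

$$V_N\ge(1-\ell_b)^n\Phi_0\ge(1-CN^{-1/\alpha})\Phi_0 .$$

The assertion about $N'$ follows by comparing the two rates. ∎

### 3.2. Increasing capacity

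When $n$ grows, a sequence of length $2n^2$ already makes the off-line loss exponentially small in $n$. This gives the first half of (1).

**Theorem 2.** *For $p\ge2$ and $0<q\le1$, we have $\kappa(\varepsilon)\ge c\,\varepsilon^{-(p-1)/2}L^{-(p+1)}$. A factor of this size is needed for the uniform law on the sphere, with some $n=O(L)$ and $N=2n^2$.*

*Proof.* Let $n\ge\max(4k_0,p)$. In (8), take $b=2$ and $\delta=\sqrt n\,e^{-n/(8d)}$. By Lemma 2(c), the numerator is at least $c\,2^ne^{-n/8}$.

In the denominator, the terms with $k\le n/4$ total at most $2^ne^{-n/8}$, by $Q_k\le1$ and Hoeffding's inequality. The other terms total at most $C2^ne^{-n/8}$, by Lemma 2(c). Hence (8) is at least a constant $c_1\in(0,1)$, now independent of $n$.

A sequence of length $N=2n^2$ contains $n$ independent blocks of $2n$ items. By (6),

$$1-V_N^*/\Phi_0\le C\delta^2/n^2+(1-c_1)^n\le Ce^{-cn}.$$

This is at most $\varepsilon$ for a suitable $n\le CL$. If $V_{KN}\ge(1-\varepsilon)V_N^*$, Theorem 1(i) then gives

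$$c\,n^{-2}(KN)^{-1/\alpha}\le2\varepsilon .$$

Thus $K\ge c\,\varepsilon^{-\alpha}n^{-(p+1)}$. ∎

**Example.** For $p=2$, four support points and $n=2$ are enough, and no logarithm is lost. Let $y_\pm=\frac34(1,\pm1)$ each have probability $\theta/N$, and divide the remaining mass equally between the coordinate vectors $e_1,e_2$. The pairs $(e_1,e_2)$, $(e_i,y_\pm)$ and $(y_+,y_-)$ have respective values $1$, $a=(3/4)^{2q}$ and $\beta=(9/8)^{2q}$.

Given $K$, take $\theta=(1-a)/(\beta K)$. A policy that first stores some $e_i$ obtains at most $1$. If it first stores $y_+$ or $y_-$, its conditional expected value is at most $a+\beta K\theta=1$. Thus $V_{KN}\le1$, whereas

$$\lim_{N\to\infty}V_N^*=1+(\beta-1)(1-e^{-\theta})^2\ge1+c/K^2 .$$

Therefore $\kappa(\varepsilon)\ge c\,\varepsilon^{-1/2}$ for $p=2$. ⋄

## 4. ARBITRARY DISTRIBUTIONS

We now show that no distribution and no capacity can produce a larger exponent.

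**Theorem 3.** *For $p\ge2$ and $0<q\le1$, there is an integer $K\le C\varepsilon^{-(p-1)/2}L^{3/2}$ such that $V_{KN}\ge(1-\varepsilon)V_N^*$ for all $N\ge n\ge p$ and every known $\mu$ with $E|X|^{2q}<\infty$.*

We shall shrink an off-line optimal design slightly and reproduce it by Lemma 1. The next lemma shows that few points remain hard to reproduce after shrinking. It rests on polytope approximation, as does the construction of small geometric coresets [1].

**Lemma 3.** *There is $C_0=C_0(p)\ge1$ such that, with $m(\delta)=C_0\delta^{-\alpha}$, for all $z\ge1$ and $0<\delta\le1$,*

$$\Pr(\|X\|_z^2>1+\delta)\le\frac{m(\delta)}z,\qquad E\big(\|X\|_z^{2q}-2\big)^+\le\frac{2m(1)}z .$$

*Proof.* The norm $\|\cdot\|_z$ is the support function of the symmetric convex body $\mathcal K=\operatorname{conv}\{u:h_z(u)=1\}$. By John's theorem, a linear image of $\mathcal K$ lies between the centred balls of radii $p^{-1/2}$ and $1$.

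The theorem of Bronshtein and Ivanov [3] states that a convex body in the unit ball is within Hausdorff distance $\eta\in(0,1)$ of a polytope with at most $C\eta^{-\alpha}$ vertices. Apply it to this image with $\eta=\delta/(8\sqrt p)$, and move each vertex to the nearest point of the body. The support function of the resulting polytope is at least $1-\delta/4$ times that of the body.

Return to the original coordinates. By Carathéodory's theorem, each vertex is a convex combination of $p+1$ points with $h_z=1$. Since $(1-\delta/4)^{-2}\le1+\delta$, we obtain at most $m(\delta)$ vectors $u_j$ such that $h_z(u_j)=1$ and

$$\|x\|_z^2\le(1+\delta)\max_j\langle u_j,x\rangle^2\quad\text{for all }x .$$

Let $W_j=|\langle u_j,X\rangle|^{2q}$. Since $h_z(u_j)=1$, the definition of $H_z$ gives $\Pr(W_j>1)\le1/z$, and then $E[W_j\mathbf 1\{W_j>1\}]\le1/z$. A union bound proves the first inequality. For the second, take $\delta=1$ and use $(\|X\|_z^{2q}-2)^+\le2\sum_j(W_j-1)^+$. ∎

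Write $F=\max_{|S|=n}\Phi(M_S)$, so that $EF=V_N^*$. Heavy tails are allowed, so an unlikely event may carry most of $EF$. The following lemma excludes this for the events that we shall discard.

**Lemma 4.** *Let $\varphi:\mathbb R^p\to[0,1]$ be measurable, and put $\Sigma=\sum_{i\le N}\varphi(X_i)$. For $s\ge0$,*

$$E\big[F\,\mathbf 1\{\Sigma>2s+p\}\big]\le2^{p+1}\Pr(\Sigma>s)\,V_N^* .$$

*Proof.* Let $\mathcal I$ be a uniformly random subset of $\{1,\dots,N\}$, independent of the sample. Let $F_{\mathcal I}$ be the best value obtainable from at most $n$ items of $\mathcal I$, and let $\mathcal E$ be the event $\sum_{i\notin\mathcal I}\varphi(X_i)>s$. Given $\mathcal I$, these are independent. Hence

$$E[F_{\mathcal I}\mathbf 1_{\mathcal E}]\le V_N^*\Pr(\Sigma>s).$$

Now fix a sample with $\Sigma>2s+p$ and $F>0$, and let $S$ be optimal. Using (4) and $r^q\ge r$ on $[0,1]$,

$$\frac{F_{\mathcal I}}F\ge\sum_{J\subset S,\ |J|=p}\frac{\det M_J}{\det M_S}\,\mathbf 1\{J\subset\mathcal I\},$$

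and the coefficients sum to one. Each event $J\subset\mathcal I$ has probability $2^{-p}$. The indices outside $J$ carry $\varphi$-mass greater than $2s$, so by symmetry $\mathcal E$ has probability at least $1/2$ given $J\subset\mathcal I$. The average of $F_{\mathcal I}\mathbf 1_{\mathcal E}$ over $\mathcal I$ is thus at least $2^{-p-1}F$. Integrating over the sample completes the proof. ∎

*Proof of Theorem 3.* Put $m=m(\varepsilon)$. It suffices to prove $V_T\ge(1-C\varepsilon)V_N^*$ for some $T\le CNmL^{3/2}$, and then to replace $\varepsilon$ by $\varepsilon/C$.

**Step 1: total waiting time.** Set

$$Z=\lceil mN\sqrt L\,\rceil,\qquad z_-=\lceil mN/n\rceil,\qquad z_+=\begin{cases}Z&\text{if }n\le\varepsilon^{-2},\\ \lceil mN/(\varepsilon^2n)\rceil&\text{if }n>\varepsilon^{-2}.\end{cases}$$

In both cases $z_-\le z_+\le Z$ and $\log(z_+/z_-)\le CL$.

Let $z(x)$ be the least integer $z\in[z_-,z_+]$ such that $\|x\|_z^2\le1+\varepsilon$. If there is none, call $x$ an *outlier* and put $z(x)=z_+$. Thus $x$ is an outlier exactly when $\|x\|_{z_+}^2>1+\varepsilon$. By Lemma 3,

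$$E[z(X)-z_-]=\sum_{z=z_-}^{z_+-1}\Pr(z(X)>z)\le\sum_{z=z_-}^{z_+-1}\frac mz\le CmL .$$

Apply Lemma 4 with $\varphi=(z(\cdot)-z_-)/Z$ and $s=2E\Sigma+L\le CL$. Since $Ee^\Sigma\le e^{(e-1)E\Sigma}$, we have $\Pr(\Sigma>s)\le\varepsilon$. The event $\mathcal G=\{\Sigma\le2s+p\}$ therefore satisfies

$$E[F\mathbf 1_{\mathcal G}]\ge(1-C\varepsilon)V_N^*. \tag{10}$$

On $\mathcal G$, every set $S$ of at most $n$ indices has

$$\sum_{i\in S}z(X_i)\le nz_-+Z(2s+p)\le CZL .$$

We can thus fix a deterministic integer $t\le CZL$ such that, on $\mathcal G$,

$$t\ge2\sum_{i\in S}z(X_i)+2ZL\qquad\text{whenever }|S|\le n. \tag{11}$$

**Step 2: the case $n>\varepsilon^{-2}$.** Here we can afford to store all the outliers. Let $O$ be their index set among the first $N$ items. Lemma 3 gives $E|O|\le\varepsilon^2n$, so $\Pr(|O|>\varepsilon n)\le\varepsilon$. Put $r=\lfloor2\varepsilon n\rfloor+p\le3\varepsilon n$. By Lemma 4, (10) remains true with $\mathcal G'=\mathcal G\cap\{|O|\le r\}$ in place of $\mathcal G$.

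During the first $N$ steps, store the outliers while there is room, and nothing else. Then act optimally for $t$ more steps.

Fix a sample in $\mathcal G'$ and an optimal set $S$. Deleting $r$ random elements of $S$ preserves a given $p$-subset with probability at least $1-pr/n$. By (4), some $S'\subset S$ of size $n-r$ has $\Phi(M_{S'})\ge(1-3p\varepsilon)F$.

At least $n-r$ places are still free. By (11), Lemma 1 applies to the points $X_i/\sqrt{1+\varepsilon}$, $i\in S'\setminus O$, and gives

$$v_t(M_O,n-|O|)\ge(1-\varepsilon)\,\Phi\Big(M_O+\frac{M_{S'\setminus O}}{1+\varepsilon}\Big)\ge(1-C\varepsilon)F .$$

Taking expectations yields $V_{N+t}\ge(1-C\varepsilon)V_N^*$.

**Step 3: the case $n\le\varepsilon^{-2}$.** Here a single wasted place may cost too much. We handle the largest outlier of the design by optimal stopping, and show that the other outliers contribute little. Define

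$$\gamma(x)=\max\Big\{1,\frac{\|x\|_Z^2}{1+\varepsilon}\Big\},\qquad g_i=\gamma(X_i)^q-1,\qquad y_i=\frac{X_i}{\sqrt{(1+\varepsilon)\gamma(X_i)}} .$$

Then $\|y_i\|_{z(X_i)}\le1$ for every $i$. Also put

$$w(x)=v_t(xx^T,n-1),\qquad R=\prod_{i\le N}(1+g_i)-1-\max_{i\le N}g_i\ \ge0 .$$

Fix a sample in $\mathcal G$, an optimal set $S$, and an index $j\in S$ that maximizes $g_j$. Let

$$U=\Phi\Big(\sum_{i\in S}y_iy_i^T\Big),\qquad U'=\Phi\Big(X_jX_j^T+\sum_{i\in S\setminus\{j\}}y_iy_i^T\Big),\qquad\Pi=\prod_{i\in S\setminus\{j\}}(1+g_i).$$

Lemma 1 and (11) give $(1-\varepsilon)U\le V_t$ and $(1-\varepsilon)U'\le w(X_j)$. By (3),

$$F\le(1+\varepsilon)^p\,\Pi\,U',\qquad U'\le(1+\varepsilon)(1+g_j)\,U .$$

Moreover,

$$(\Pi-1)(1+g_j)=\prod_{i\in S}(1+g_i)-1-\max_{i\in S}g_i\le R,$$

because adding an index $i$ increases the product by at least $g_i$ and the maximum by at most $g_i$. Writing $\Pi U'=U'+(\Pi-1)U'$, we obtain

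$$F\,\mathbf 1_{\mathcal G}\le(1+C\varepsilon)\Big[\max_{i\le N}w(X_i)+R\,V_t\Big]. \tag{12}$$

We next show that $ER\le C\varepsilon$. Let $\Lambda(s)=N\Pr(g_1>s)$. If $g_1>s\ge0$, then

$$\|X_1\|_Z^2>(1+\varepsilon)(1+s)\ge1+\max(\varepsilon,s).$$

Lemma 3, the choice of $Z$ and $\alpha\ge1/2$ give

$$\Lambda(s)\le L^{-1/2}\min\{1,\sqrt{\varepsilon/s}\}\qquad(0<s\le1),$$

$$\int_1^\infty\Lambda(s)\,ds\le N\,E\big(\|X\|_Z^{2q}-2\big)^+\le2\sqrt{\varepsilon/L}.$$

Since $\Lambda$ is nonincreasing, it follows that

$$\Gamma:=NEg_1=\int_0^\infty\Lambda\le4\sqrt\varepsilon,\qquad\int_0^\infty\Lambda^2\le\frac{\varepsilon(1+L)+2\varepsilon}L\le4\varepsilon .$$

Let $\nu_s$ count the indices with $g_i>s$. Then

$$\sum_ig_i-\max_ig_i=\int_0^\infty(\nu_s-1)^+\,ds,\qquad E(\nu_s-1)^+\le E\binom{\nu_s}2\le\frac{\Lambda(s)^2}2 .$$

By independence $E\prod(1+g_i)\le e^\Gamma$, and so

$$ER\le(e^\Gamma-1-\Gamma)+\frac12\int_0^\infty\Lambda^2\le C\varepsilon. \tag{13}$$

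Finally, let $T=\lceil NL\rceil+t$. Run the $N$-threshold rule for $w$ for at most $\lceil NL\rceil$ steps, and continue optimally once it has stored an item. It stores one with probability at least $1-\varepsilon$, and at least $t$ items then remain. By (5),

$$V_T\ge(1-\varepsilon)H_N(w)\ge(1-\varepsilon)\,E\max_{i\le N}w(X_i). \tag{14}$$

Combining (10) and (12)–(14) with $V_t\le V_T$ gives $(1-C\varepsilon)V_N^*\le(1+C\varepsilon)V_T$.

In both cases the length used is at most $CZL\le CNmL^{3/2}$, as required. ∎

## 5. FURTHER DEVELOPMENTS AND CONCLUSIONS

Theorems 2 and 3 give, for every fixed $p\ge2$ and $0<q\le1$,

$$\lim_{\varepsilon\to0}\frac{\log\kappa(\varepsilon)}{\log(1/\varepsilon)}=\frac{p-1}2 .$$

The dynamic programme of [15] extends to the determinant, but the extra length needed to approach the off-line value becomes polynomial in $1/\varepsilon$. On the sphere, the off-line experimenter compares $\binom Nn$ designs, while the on-line experimenter has at most $N$ chances to complete one.

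The exact power of the logarithm in (1) remains open. So does the worst-case exponent at a fixed capacity when $p\ge3$. For fixed $n>2d$, taking $N$ of order $\varepsilon^{-d/(2n)}$ in Theorem 1 and using Theorem 3 places it between $\alpha\,(1-(p+2)/(2n))$ and $\alpha$.

The lower bounds apply all the more when $\mu$ is unknown. The upper bound uses knowledge of $\mu$ and makes no claim about computing time. We do not know whether the same exponent can be attained when $\mu$ is estimated on-line, or how it changes for dependent items, whose scalar case is studied in [9].
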